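\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Rbar}{\overline R}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Limits of Bias Learning from a Fixed Number\\ of Examples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Baxter's Bayesian model of bias learning, the cost of not knowing an
$a$-dimensional prior disappears as more tasks are sampled. This paper examines
how much of that conclusion survives when each training task supplies only $m$
examples and the bias is then used on a novel task with $M$ examples. It is
shown that for every $m$ the $1/M$ learning curve is lost, however many tasks
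are sampled. With $k=\lfloor m/2\rfloor$, the best loss that can be guaranteed
lies between constant multiples of $M^{-2k/(2k+a)}$ and $M^{-(k+1)/(k+1+a)}$.
Bounds of matching form are also given for the whole curve, uniformly in $a$,
$m$ and $M$. In particular, over an exponentially long range of $M$ the optimal
loss is of order $(a/M)\log(aM/m^2)$. The lower bounds apply to all learners.
The upper bounds are attained without any parametric family of candidate priors.
\end{abstract}

\section{Introduction}

A learner faced with many related tasks can try to acquire its bias from the
tasks themselves. Baxter \cite{B96,B97} gave a Bayesian account of this process,
in which tasks are drawn from an unknown, objective prior and the learner sees
$m$ examples of each of $n$ tasks. For smooth models with $a$ parameters that
vary from task to task and $b$ that are fixed by the prior ($a:b$ models), he
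found the relative entropy loss per task on the next example to be
\begin{equation}
\label{baxter}
\frac1{2m}\Big(a+\frac bn\Big)+o\Big(\frac1m\Big).
\end{equation}
The term in $b$ vanishes as $n$ grows, leaving the loss of a learner that was
told the prior. He concluded that sampling many tasks is most valuable when the
prior has low dimension and little else is known about it.

In \eqref{baxter} the number $m$ has two roles. It measures the samples from
which the prior is learnt, and also the sample from which the current task is
learnt. A bias is meant to be reused, so it is natural to separate these. Let
there be an unlimited supply of training tasks with $m$ examples each, and let
the learner then meet a novel task with $M$ examples. If the prior is
$a$-dimensional and known, a loss of order $a/M$ is attainable. The strongest
improvement of \eqref{baxter} one could hope for is that enough training tasks
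always deliver this loss, with no assumption on the prior beyond its dimension.

We determine how far such an improvement can go. Let $\Rbar(a,m,M)$ be the
smallest loss that can be guaranteed for all priors of dimension $a$ as
$n\to\infty$. Our first result is that for fixed $a$ and $m\ge2$, with
$k=\lfloor m/2\rfloor$,
\begin{equation}
\label{rate}
c'M^{-2k/(2k+a)}\le \Rbar(a,m,M)\le C'M^{-(k+1)/(k+1+a)}.
\end{equation}
So a shortage of examples per training task changes the {\em rate} at which
novel tasks are learnt, and no number of tasks makes up for it. The bounds agree
for $m=2$ and $m=3$. For every $m$ they fix the amount by which the exponent
falls short of $1$ to within a factor of two.

Our second result describes the whole curve, with constants that do not depend
on $a$ or $m$. Up to constant factors, $\Rbar(a,m,M)$ is bounded above and below
by
\begin{equation}
\label{psi}
\Psi_\gamma(a,m,M)=\inf_{b\ge0}\left\{\frac{a+b}M+
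\Big(\frac a{a+m}\Big)^2\Big(1+\frac bm\Big)^{-\gamma m/a}\right\}
\end{equation}
for two absolute values of $\gamma$. Here $b$ counts the extra parameters that
the learner must fit to the novel task, and the second term is the error that
remains when it fits only that many. Unlike the $b$ of \eqref{baxter}, this one
is not divided by $n$.

Section \ref{modelsec} sets up the model, gives a simple example of the
obstruction and discusses earlier work. The results are stated in section
\ref{resultsec}. The lower bounds are proved in section \ref{lowersec}. In
section \ref{uppersec} the upper bounds are derived from a theorem on enclosing
low-dimensional sets by polynomials, whose proof is in section \ref{proofsec}.

\subsection{Notation}

Examples belong to a complete separable metric space $Z$ carrying a non-atomic
probability measure $\lambda$. Fix $\beta\ge2$. A {\em task} is a probability
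density $\theta$ with respect to $\lambda$ such that
$1/\beta\le\theta\le\beta$. The set $\Theta$ of all tasks is a closed, bounded,
convex subset of $\HH=L^2(\lambda)$, which has norm $\|\cdot\|$ and an
orthonormal basis $e_1,e_2,\dots$. The squared Hellinger distance $\Delta_H$ and
the relative entropy $\Delta_K$ satisfy
\begin{equation}
\label{equiv}
\frac1{4\beta}\|\theta-\theta'\|^2\le\Delta_H(\theta,\theta')
\le\Delta_K(\theta,\theta')\le\beta\|\theta-\theta'\|^2
\end{equation}
on $\Theta$, so the hypothesis $\Delta_K\le\alpha\Delta_H$ of \cite{B96} holds.

A set is {\em $\rho$-separated} if its points are more than $\rho$ apart. A
{\em $\rho$-net} of a set is a maximal $\rho$-separated subset, so every point
of the set is within $\rho$ of the net. A {\em polynomial} of degree at most $m$
on $\HH$ is a function $\sum_{i=0}^mB_i(\theta,\dots,\theta)$, where $B_i$ is a
bounded $i$-linear form. Finite-dimensional Euclidean norms are written
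$|\cdot|$, and logarithms are natural. The positive constants $c,C$ depend only
on $\beta$, while $c',C'$ may also depend on $a$ and $m$. All four may change
from line to line. Constants with subscripts are absolute and fixed.

\section{The Model}
\label{modelsec}

An environment is a prior $\pi$, that is, a probability measure on $\Theta$.
Tasks $\theta_1,\dots,\theta_n,\theta$ are drawn independently from $\pi$. The
learner receives $m$ independent examples of each $\theta_i$ (an
$(n,m)$-sample) and $M$ independent examples of the novel task $\theta$. It
outputs a density $\hat\theta$ for predicting the next example of $\theta$, and
its loss is
$$
\Rbar_{n,m,M,\pi}=\E\,\Delta_K(\theta,\hat\theta).
$$
If $\pi$ is drawn from a hyper-prior, the average loss is minimised by the
posterior mean of $\theta$. This is the hierarchical Bayes learner of
\cite{B96}.

\subsection{The dimension of a prior}

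The local metric dimension used in \cite{B96} is a limit over vanishing radii.
It is zero for every prior with finite support, so it cannot control the loss at
a given $M$. We use a uniform version, of the kind introduced by Assouad.

\begin{defn}
\label{dimdef}
A set $T\subseteq\HH$ has {\em dimension at most $D$ above scale $s$} if,
whenever $R\ge\rho\ge s$ and $\rho>0$, each $\rho$-separated subset of $T$ lying
in a closed ball of radius $R$ has at most $(10R/\rho)^D$ points. If $s=0$ the
scale is not mentioned. A prior has dimension at most $a$ if its support does.
\end{defn}

By comparing volumes, a $\rho$-separated subset of a ball of radius $R$ in
$\R^a$ has at most $(1+2R/\rho)^a$ points. Thus a subset of an $a$-dimensional
affine space has dimension at most $a$. The definition also admits curved and
fractal sets. For an integer $a\ge1$ put
$$
\Rbar(a,m,M)=\inf_{\text{learners}}\ \sup_\pi\
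\limsup_{n\to\infty}\Rbar_{n,m,M,\pi},
$$
where the supremum is over priors of dimension at most $a$.

\subsection{Example: a prior that cannot be learnt}

Let $Z$ be the circle, let $0<\delta\le1/(4b)$, and consider the densities
$$
\theta_{u,\phi}(z)=1+\tfrac14\cos(z-u)
+\delta\sum_{j=1}^b\cos\big((m+1)^j(z-u)+\phi_j\big).
$$
The phases $\phi_1,\dots,\phi_b$ are fixed by the prior, and each task has its
own uniformly distributed angle $u$. With angles in place of real parameters,
this is an analytic $1:b$ model with positive definite Fisher information.

Expand the joint density of $m$ examples in exponentials. Each term depends on
$(u,\phi)$ through a factor
$\exp\big(i\sum_{j\ge1}\xi_j\phi_j-iu\sum_{j\ge0}\xi_j(m+1)^j\big)$, where the
$\xi_j$ are integers with $|\xi_j|\le m$. The coefficient of $u$ vanishes only
if every $\xi_j$ does. Averaging over $u$ therefore removes all dependence on
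$\phi$. For every $n$ the posterior of $\phi$ given the $(n,m)$-sample equals
the hyper-prior, and all $1+b$ parameters have to be learnt from the novel task.
(The same effect is familiar in multi-reference alignment \cite{BNR}.)

Here $b$ is arbitrary, but $\delta$ must shrink as $b$ grows if the prior is to
remain one-dimensional in the sense of definition \ref{dimdef}. Our problem is
to find how many parameters can be hidden at a given amplitude.

\subsection{Relationship to existing results}

In several settings a fixed $m$ is known to be enough. For noise-free
classification, Yang, Hanneke and Carbonell \cite{YHC} identify the prior once
$m$ reaches the VC dimension. A prior on $N$ tasks is identified when
$m\ge2N-1$ \cite{RSS,VS}. Shared linear representations can be learnt from very
few examples per task \cite{TJJ,ABBSSU}. Indeed, if the tasks lie in an affine
subspace, as they do for the linear-output network of \cite{B96}, the second
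moments of the prior reveal that subspace. Our lower bounds show that these
results do not extend to general low-dimensional priors.

For mixtures of coins, $m$ examples per task determine the prior to within order
$1/m$ in transportation distance \cite{LRSS,TKV}, and Li, Rabani, Schulman and
Swamy \cite{LRSS} give bounds for priors on a subspace. On a fixed finite
alphabet, \cite{Overlap} recovers the information in $M$ examples from groups of
size $m$ when $M\log M=o(m^2)$. A change of behaviour near $M=m^2$ is therefore
to be expected from earlier work. In those settings the loss is still $O(1/M)$
afterwards, because the ambient dimension is fixed. Our subject is the curve
that replaces $1/M$ when only the intrinsic dimension is bounded.

The closest work technically is that of Diakonikolas and Kane \cite{DK}. They
learn finite mixtures by finding polynomials that nearly vanish on the
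components and then covering the near-zero set. We follow that plan. Our priors
have arbitrarily many components, so we combine it with random projection and
with vanishing to high order (see e.g.\ \cite{DKSS}). We also need a sharper
covering bound at constant scale, which is lemma \ref{widthlem}.

\section{Learning a Novel Task}
\label{resultsec}

\begin{thm}
\label{ratethm}
Let $a\ge1$, $m\ge2$ and $k=\lfloor m/2\rfloor$. Then \eqref{rate} holds for all
$M\ge1$.
\end{thm}

\begin{thm}
\label{curvethm}
For all $a\ge1$, $m\ge4$ and $M\ge a$,
$$
c\,\Psi_6(a,m,M)\le\Rbar(a,m,M)\le C\,\Psi_{1/24}(a,m,M).
$$
\end{thm}

Both theorems are proved in sections \ref{lowersec} and \ref{uppersec}. They
also describe the hierarchical Bayes learner. The lower bounds hold for every
$n$, on average over a finitely supported hyper-prior known to the learner. The
upper bounds are attained by a learner with bounded loss, so by Fatou's lemma
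they bound the limiting Bayes loss under any hyper-prior on priors of dimension
at most $a$.

The hyper-prior in the lower bound depends on $M$, but this matters little.
Mixing the hyper-priors for $M=2^l$ with weights proportional to $l^{-2}$ gives
a single one under which the loss is at least
$c'M^{-2k/(2k+a)}/\log^2M$ for all $n$ and all $M\ge2$.

Until $M$ is exponentially large, the value of $\gamma$ affects only the
constants.

\begin{corr}
\label{logcorr}
Let $m\ge\max\{a,4\}$, $M\ge a$ and $aM/m^2\le e^{m/a}$. Then
$$
c\,\frac aM\log\Big(e+\frac{aM}{m^2}\Big)\le\Rbar(a,m,M)\le
C\,\frac aM\log\Big(e+\frac{aM}{m^2}\Big).
$$
\end{corr}
\begin{proof}
Put $x=aM/m^2$. Up to a factor of $4$, $M\Psi_\gamma$ is the infimum of
$a+b+ax(1+b/m)^{-\gamma m/a}$. This is of order $a$ if $x\le e$. If $x>e$, the
choice $b=m(x^{a/(\gamma m)}-1)$ makes the last term $a$, and
$b\le\gamma^{-1}e^{1/\gamma}a\log x$ because $a\log x\le m$. Conversely, the
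last term is at least $axe^{-\gamma b/a}$, so either
$b\ge a\log x/(2\gamma)$ or that term is at least $a\sqrt x$.
\end{proof}

So about $a\log M$ examples per training task bring the learner within a
logarithmic factor of the loss $a/M$. Removing that last factor takes about
$\sqrt{aM}$ examples per task.

\section{Indistinguishable Priors}
\label{lowersec}

Call a list $v^1,\dots,v^Q\in\{\pm1\}^b$ {\em $m$-wise independent} if
$\sum_l\prod_{j\in J}v^l_j=0$ whenever $1\le|J|\le m$. We attach the vectors of
such a list to $Q$ interleaved lattices in an $a$-dimensional torus. With $m$
examples one cannot see which lattice a task came from.

\begin{lem}
\label{lowerlem}
Suppose $\{\pm1\}^b$ has an $m$-wise independent list of length $Q$. Then there
are priors $\pi_w$, $w\in\{\pm1\}^b$, of dimension at most $a$, such that for
every $n$ and every learner,
$$
2^{-b}\sum_w\Rbar_{n,m,M,\pi_w}\ge
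c\min\Big\{\frac bM,\ \Big(\frac a{a+m}\Big)^2Q^{-2/a}\Big\}.
$$
In addition, $\Rbar(a,m,M)\ge ca/M$ whenever $M\ge a$.
\end{lem}
\begin{proof}
Put
$$
t=\frac a{11(a+m)}\,Q^{-1/a},\qquad
\delta=\min\Big\{\sqrt{\frac b{8M}},\ \frac t6\Big\}.
$$

{\em The tasks.} These are binary classification problems. There are $2a$ inputs
of probability $1/(4a)$ and $b$ inputs of probability $1/(2b)$, and under
$\lambda$ the label $y=\pm1$ is a fair coin. As $\lambda$ is non-atomic, the
pairs $(x,y)$ can be identified with the cells of a partition of $Z$. Let
$\mathbb T$ be the complex unit circle. For $u\in\mathbb T^a$ and
$v\in\{\pm1\}^b$ let $\theta_{u,v}(x,y)=1+yf(x)$, where $f$ takes the values
$\frac12\operatorname{Re}u_i$ and $\frac12\operatorname{Im}u_i$ on the first
$2a$ inputs and $\delta v_j$ on the others. Then
$\frac12\le\theta_{u,v}\le\frac32$ and
\begin{equation}
\label{distance}
\|\theta_{u,v}-\theta_{u',v'}\|^2
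=\frac{|u-u'|^2}{16a}+\frac{\delta^2|v-v'|^2}{2b}.
\end{equation}

{\em The lattices.} We use the usual existence argument for lattice quadrature
rules \cite{SJ}. The number $B$ of $\xi\in\mathbb Z^a$ with
$\sum_i|\xi_i|\le m$ satisfies $m<B\le2^a\binom{a+m}a$. Take a prime $p$ with
$B<p\le2B$, so that $p\le(11(a+m)/a)^a$. Each nonzero such $\xi$ is orthogonal
modulo $p$ to a fraction $1/p$ of the vectors $g\in\mathbb F_p^a$, so some $g$
is orthogonal to none of them. Let
$$
\Lambda=\{(\omega^{g_1},\dots,\omega^{g_a})\colon\omega^p=1\}.
$$
For all these $\xi\ne0$, the monomial $u^\xi$ has mean zero on each coset of
$\Lambda$.

Let $\varrho(u,u')$ be the root mean square of the arc lengths between $u_i$ and
$u_i'$. A ball of radius $t\sqrt a$ in $\R^a$ has volume at most $(4.2t)^a$, so
a $\varrho$-ball of radius $t$ has Haar probability at most $t^a$. Since
$Qpt^a\le1$, the points within $t$ of fewer than $Q$ cosets do not fill
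$\mathbb T^a$. By translation invariance we can thus choose, one at a time,
cosets $\Lambda_1,\dots,\Lambda_Q$ at mutual distances greater than $t$.

{\em The priors.} To draw from $\pi_w$, choose $l\in\{1,\dots,Q\}$ uniformly,
choose $u\in\Lambda_l$ uniformly, and set $v_j=w_jv^l_j$. The probability of any
sequence of $m$ examples under $\theta_{u,v}$ is a linear combination of
monomials $u^\xi\prod_{j\in J}v_j$ with $\sum|\xi_i|\le m$ and $|J|\le m$.
Averaging over $u$ removes those with $\xi\ne0$, and averaging over $l$ then
removes those with $J\ne\emptyset$. Hence the distribution of the $(n,m)$-sample
does not depend on $w$.

For two tasks in the support of $\pi_w$, the last term of \eqref{distance} is
zero if they have the same $l$. Otherwise it is at most
$2\delta^2\le\varrho(u,u')^2/16$. A chord is between $0.63$ and $1$ times its
arc, so in both cases
$$
\frac{0.63}4\,\varrho(u,u')\le\|\theta_{u,v}-\theta_{u',v'}\|
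\le\frac{\sqrt2}4\,\varrho(u,u').
$$
Given a $\rho$-separated set of these tasks in a ball of radius $R\ge\rho$, lift
their angles to $\R^a$ as close as possible to those of one fixed member. In the
root mean square norm the lifts are $2\sqrt2\rho$-separated and lie in a ball of
radius $8R/0.63$. There are at most $(1+9R/\rho)^a$ of them, so $\pi_w$ has
dimension at most $a$.

{\em The loss.} This step is Assouad's argument. Let $w$ be uniform. For the
novel task, $v$ is then uniform and independent of $u$ and of the
$(n,m)$-sample. By \eqref{equiv} with $\beta=2$, the relative entropy between
the laws of $M$ examples from tasks differing only in $v_j$ is at most
$4M\delta^2/b\le\frac12$. By Pinsker's inequality, any guess of $v_j$ is wrong
with probability at least $\frac14$. The optimal learner outputs a mixture of
the tasks, which has the form $1+y\hat f(x)$ with $|\hat f|\le\frac12$. Each $j$
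at which the sign of $\hat f$ is not $v_j$ contributes at least $\delta^2/(2b)$
to $\|\hat\theta-\theta\|^2$. By \eqref{equiv} the loss is at least
$\delta^2/64$, which is the first claim.

For the second, fix $u$, take $b=a$ and $\delta^2=a/(8M)$, and use the single
prior under which $v$ is uniform. It lies in an $a$-dimensional affine space,
and the preceding paragraph applies to it.
\end{proof}

\begin{proof}[Proof of the lower bounds in theorems \ref{ratethm} and
\ref{curvethm}]
The BCH construction of Alon, Babai and Itai \cite{ABI} gives a
$(2k+1)$-wise independent list in $\{\pm1\}^b$ with $Q\le2(2b)^k$. Taking
$b=\lceil M^{a/(2k+a)}\rceil$ in lemma \ref{lowerlem} proves the lower bound in
\eqref{rate}.

For theorem \ref{curvethm} we use a list with $Q\le(1+b/m)^{3m}$. If $b\le m$
the whole cube will do. If $b>m$, let $2^q$ be the least power of two exceeding
$(eb/m)^m$. As in the Gilbert--Varshamov bound, choose
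$h_1,\dots,h_b\in\mathbb F_2^q$ in turn, each avoiding all sums of fewer than
$m$ earlier ones. Any $m$ of them are linearly independent, so the vectors
$((-1)^{x\cdot h_j})_{j\le b}$, $x\in\mathbb F_2^q$, form an $m$-wise
independent list. Its length is at most $2(eb/m)^m\le(1+b/m)^{3m}$.

Let $\psi(b)$ be the second term of \eqref{psi} with $\gamma=6$. We now have
$\Rbar(a,m,M)\ge c\min\{b/M,\psi(b)\}$ for every integer $b\ge1$. Let $b^*$ be
the least such integer with $b^*/M\ge\psi(b^*)$. Then
$\Psi_6\le(a+2b^*)/M$, while
$\Rbar(a,m,M)\ge c\max\{a,b^*-1\}/M$.
\end{proof}

\section{Learning a Hypothesis Space}
\label{uppersec}

From an $(n,m)$-sample the learner can estimate the mean under $\pi$ of any
polynomial of degree $m$. It cannot find the support of $\pi$. It can, however,
look for a somewhat larger hypothesis space whose approximation error is bounded
by such a polynomial.

\begin{defn}
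A {\em $(D,s)$-enclosure of degree $m$} of a set $S\subseteq\Theta$ is a pair
$(T,P)$, where $T\subseteq\Theta$ is nonempty and has dimension at most $D$
above scale $s$, and $P$ is a polynomial of degree at most $m$ with
$$
P\le s^2\ \text{ on }S,\qquad
P(\theta)\ge\dist(\theta,T)^2\ \text{ for all }\theta\in\Theta.
$$
\end{defn}

\begin{thm}
\label{encthm}
Let $S\subseteq\Theta$ be nonempty and of dimension at most $a$.
\begin{enumerate}
\item[(i)] If $m\ge2$, $k=\lfloor m/2\rfloor$ and $b\ge1$, then $S$ has a
$(D,s)$-enclosure of degree $m$ with $D=C'b$ and $s^2=C'b^{-(k+1)/a}$.
\item[(ii)] If $m\ge4$ and $b\ge0$, then $S$ has a $(D,s)$-enclosure of degree
$m$ with
$$
D=C(a+b),\qquad
s^2=C\Big(\frac a{a+m}\Big)^2\Big(1+\frac bm\Big)^{-m/(24a)}.
$$
\end{enumerate}
\end{thm}

The proof is given in section \ref{proofsec}. Learning within $T$ is handled by
a standard bound of Le Cam and Birg\'e \cite{LeCam,Birge}, which has a short
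proof in our setting.

\begin{lem}
\label{estlem}
Let $T\subseteq\Theta$ be nonempty, with dimension at most $D\ge1$ above scale
$s$. There is an estimator $\hat\theta\in T$, based on $M$ examples, such that
for every $\theta\in\Theta$,
$$
\E\,\Delta_K(\theta,\hat\theta)\le
C\big(\dist(\theta,T)^2+s^2+D/M\big).
$$
\end{lem}
\begin{proof}
Let $\rho=\max\{s,K\sqrt{D/M}\}$, where $K$ is large in terms of $\beta$, and
let $U$ be a $\rho$-net of $T$. Let $\hat\theta$ minimise
$\|u\|^2-\frac2M\sum_ju(z_j)$ over $u\in U$. This criterion has mean
$\|u-\theta\|^2-\|\theta\|^2$. Let $u_0\in U$ be nearest to $\theta$, at
distance $\delta\le\dist(\theta,T)+\rho$.

If $t=\|u-u_0\|\ge4\delta$, the mean of the criterion at $u$ exceeds that at
$u_0$ by at least $t^2/2$. Also $u(z)-u_0(z)$ is bounded by $\beta$ and has
variance at most $\beta t^2$. By Bernstein's inequality, $u$ is selected with
probability at most $e^{-cMt^2}$. So for $t\ge\max\{4\delta,\rho\}$,
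$$
\Pr\big(\|\hat\theta-u_0\|>t\big)\le
\sum_{i\ge0}(20\cdot2^it/\rho)^De^{-c4^iMt^2}\le2e^{-cMt^2/2},
$$
by the choice of $K$. Integrate this bound and apply \eqref{equiv}.
\end{proof}

Taking $T$ to be the support of $\pi$ shows that a learner who knows the prior
has loss at most $Ca/M$.

\begin{lem}
\label{learnlem}
Let $D\ge1$ and $s>0$. If every nonempty $S\subseteq\Theta$ of dimension at most
$a$ has a $(D,s)$-enclosure of degree $m$, then
$\Rbar(a,m,M)\le C(s^2+D/M)$.
\end{lem}
\begin{proof}
The supports of priors of dimension at most $a$ are compact, and so form a
separable space under the Hausdorff metric. For each polynomial $P$ the
condition $\max_SP<2s^2$ defines an open subset of this space. By Lindel\"of's
theorem there is a fixed sequence $(T_i,P_i)$ of $(D,s)$-enclosures such that
each support satisfies the condition for some $P_i$.

Let $\theta^{(J)}$ be the projection of $\theta$ on the span of
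$e_1,\dots,e_J$. Then $P_i(\theta^{(J)})$ is an ordinary polynomial of degree at
most $m$ in the numbers $\langle\theta,e_l\rangle=\E_{z\sim\theta}e_l(z)$.
Replacing each monomial $\prod_j\langle\theta,e_{l_j}\rangle$ by
$\prod_je_{l_j}(z_j)$ gives an unbiased estimate from $m$ examples, with second
moment bounded uniformly in $\theta$. Average it over the $n$ training tasks,
and let $J$ grow with $n$ slowly enough that the variance tends to zero. By
bounded convergence, the resulting estimate tends in probability to
$\E_\pi P_i$ for every $\pi$.

The learner takes the least $i\le n$ whose estimate is below $3s^2$ (or $i=1$ if
there is none), and applies lemma \ref{estlem} to $T_i$. Some $i_0$ has
$\E_\pi P_{i_0}<2s^2$. With probability tending to one the first $i_0$ estimates
are all accurate to within $s^2$, and the chosen $i$ then satisfies
$$
\E_\pi\dist(\theta,T_i)^2\le\E_\pi P_i\le4s^2.
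$$
The novel task is independent of this choice and the loss is bounded, so the
lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in theorems \ref{ratethm} and
\ref{curvethm}]
Apply lemma \ref{learnlem} to theorem \ref{encthm}(i) with
$b=M^{a/(k+1+a)}$, and to theorem \ref{encthm}(ii) with arbitrary $b$.
\end{proof}

\section{Conclusion}

Low dimension of the prior is by itself enough to make bias learning useful, but
the extent to which tasks can substitute for examples is limited. With $m$
examples per training task, the best guaranteed loss on a novel task follows
$a/M$ up to $M\approx m^2/a$. It then acquires a logarithmic factor, and it
finally decays as $M^{-m/(m+\Theta(a))}$.

Three questions are left open. The exponents in \eqref{rate} differ when
$m\ge4$. The upper bounds give no estimate of the number of tasks or the amount
of computation needed. Finally, they use densities bounded above and below, and
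we do not know whether $\Delta_K\le\alpha\Delta_H$ alone would suffice.

\section{Proof of theorem \ref{encthm}}
\label{proofsec}

After dividing by $\beta$ and translating, we may assume that $\Theta$ contains
the origin and has diameter at most $1$. Nothing else about $\Theta$ will be
used.

\subsection{Polynomials with small sublevel sets}

For points as in the next lemma, the covering theorem of \cite{DK} gives
$\log L=O(k^2W^{1/k}\log(2kW))$ when $\tau$ is sufficiently small, together with
an algorithm. We need the first term below to be linear in $k$.

\begin{lem}
\label{widthlem}
Let $v_1,\dots,v_L$ be $\frac1{16}$-separated points in the unit ball of $\R^d$.
Suppose each $v_i^{\otimes k}$ is within $\tau$ of a subspace
$V\subseteq(\R^d)^{\otimes k}$ of dimension at most $W$, where $W\ge1$. Then
$$
\log L\le C_0\big(kW^{1/k}+\tau^{2/k}(d+k)\big).
$$
\end{lem}
\begin{proof}
Let $g,g'$ be independent standard Gaussian vectors in $\R^d$, and let
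$H=\E_{g'}(g+\sqrt{-1}\,g')^{\otimes k}$ be the Hermite tensor. It is real and
symmetric, and
$$
\langle H,v^{\otimes k}\rangle=\prod_{l=1}^k\big(\langle g,v\rangle-\zeta_l|v|\big),
$$
where the $\zeta_l$ are the zeros of the $k$th Hermite polynomial for the
standard Gaussian weight. These are real and satisfy $|\zeta_l|\le2\sqrt k$.
Writing $H_V$ for the projection of $H$ on $V$, we have
$|\langle H,v_i^{\otimes k}\rangle|\le|H_V|+\tau|H|$, and therefore
$$
\max_i\langle g,v_i\rangle\le2\sqrt k+|H_V|^{1/k}+\tau^{1/k}|H|^{1/k}.
$$
The identity
$\E\langle H,v^{\otimes k}\rangle\langle H,w^{\otimes k}\rangle
=k!\langle v,w\rangle^k$ shows that the second moment operator of $H$ is $k!$
times the projection on symmetric tensors. Hence $\E|H_V|^2\le k!\,W$ and
$\E|H|^2=k!\binom{d+k-1}k\le(d+k)^k$. By Jensen's inequality,
$$
\E\max_i\langle g,v_i\rangle\le3\sqrt{kW^{1/k}}+\tau^{1/k}\sqrt{d+k}.
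$$
By Sudakov's inequality \cite[Theorem 3.18]{LT}, the left side is at least an
absolute constant times $\frac1{16}\sqrt{\log L}$.
\end{proof}

To use this in $\HH$ we project at random, in the manner of Johnson and
Lindenstrauss \cite{JL}. Let $d\ge k$, let the $g_{ij}$ be independent standard
Gaussians, and put
$$
Gv=d^{-1/2}\Big(\sum_jg_{ij}\langle v,e_j\rangle\Big)_{i\le d}.
$$
For each $v\ne0$ this is defined almost surely, and $d|Gv|^2/\|v\|^2$ is
chi-squared with $d$ degrees of freedom. So
$\frac12\|v\|\le|Gv|\le2\|v\|$ except with probability $2e^{-d/4}$, and
$\E|Gv|^{2k}\le3^k\|v\|^{2k}$. For $x=(t,v)\in\R\oplus\HH$ write
$\hat Gx=(t,Gv)$. H\"older's inequality gives
\begin{equation}
\label{moment}
\big(\E|\hat Gx_1\otimes\dots\otimes\hat Gx_k|^2\big)^{1/2}
\le2^k\prod_i\|x_i\|.
\end{equation}

\begin{lem}
\label{sublem}
There are constants $c_1\le1\le C_1$ with the following property. Let
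$V\subseteq(\R^{d+1})^{\otimes k}$ be a subspace depending measurably on $G$,
with $\dim V\le W$, where $W\ge1$ and $d\ge C_1kW^{1/k}$. Then
$$
P(\theta)=\E\dist\big((1,G\theta)^{\otimes k},V\big)^2
$$
is a nonnegative polynomial of degree at most $2k$, and for every $\sigma>0$ the
set
\begin{equation}
\label{sublevel}
\{\theta\in\HH\colon\|\theta\|\le1,\ P(\theta)\le(c_1\sigma)^{2k}\}
\end{equation}
has dimension at most $d$ above scale $\sigma$.
\end{lem}
\begin{proof}
The expected inner product of the projections of $\bigotimes_i\hat Gx_i$ and
$\bigotimes_i\hat Gx_i'$ on $V^\perp$ is a $2k$-linear form, and it is bounded
by \eqref{moment}. Putting every argument equal to $(1,\theta)$ gives $P$.

Let $\rho\ge\sigma$, and suppose that \eqref{sublevel} contains a
$\rho$-separated set $\theta_1,\dots,\theta_L$ of diameter at most $4\rho$, with
$L=\lceil e^{d/10}\rceil$. If $C_1$ is large then $2L^2e^{-d/4}\le\frac14$. So
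with probability at least $\frac34$, $G$ preserves the lengths of $\theta_1$ and
of all the $\theta_i-\theta_j$ to within a factor of two. With probability at
least $\frac12$, the average over $i$ of
$\dist((1,G\theta_i)^{\otimes k},V)^2$ is at most $2(c_1\rho)^{2k}$. Fix a $G$
with both properties. For at least half of the $i$ the distance is then at most
$2(c_1\rho)^k$.

The linear map $A(t,y)=(y-tG\theta_1)/(8\rho)$ has norm at most $1/(2\rho)$. The
points $v_i=A(1,G\theta_i)$ lie in the unit ball and are
$\frac1{16}$-separated. For at least half of them, $v_i^{\otimes k}$ is within
$c_1^k$ of $A^{\otimes k}V$. Lemma \ref{widthlem} gives
$$
d/10-\log2\le C_0\big(1/C_1+2c_1^2\big)d,
$$
which is false if $C_1$ is large and $c_1$ is small.

Thus for every $\rho\ge\sigma$, a $\rho$-separated subset of \eqref{sublevel} in
a ball of radius $2\rho$ has at most $2^d$ points. One in a ball of radius
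$2^i\rho$ has at most $2^{id}$ points, as is seen by passing to a $2\rho$-net of
it and using induction on $i$. Choosing $i\ge1$ with
$R/\rho\le2^i\le2R/\rho$ completes the proof.
\end{proof}

\subsection{Proof of part (i)}

Let $K$ be large in terms of $a$ and $k$, and let $d$ be an integer that is
large in terms of $a$, $k$ and $K$. For $1\le l\le k$ let $F_l$ be a
$\rho_l$-net of $S$, where $\rho_l=Kd^{-l/a}\le1$. Then
$|F_l|\le(10/K)^ad^l$.

Given $\theta\in S$, put $f_{k+1}=\theta$, and for $l=k,\dots,1$ let $f_l$ be
the point of $F_l$ nearest to $f_{l+1}$, with ties broken by a fixed rule. Set
$x_0=(1,f_1)$ and $x_l=(0,f_{l+1}-f_l)$ for $1\le l\le k$. Then
$\|x_l\|\le\rho_l$ for $l\ge1$, the point $f_p$ determines
$x_0,\dots,x_{p-1}$, and
$$
(1,G\theta)^{\otimes k}=\sum_{l_1,\dots,l_k=0}^k
\hat Gx_{l_1}\otimes\dots\otimes\hat Gx_{l_k}.
$$
Call $(l_1,\dots,l_k)$ {\em coarse} if, for some $1\le p\le k$, at least $p$ of
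its entries are less than $p$. In that case $p$ factors of its term are
determined by $f_p$. So as $\theta$ varies, the term stays in a subspace of
dimension at most $|F_p|(d+1)^{k-p}$. Let $V$ be the sum of these subspaces over
all coarse sequences. By the choice of $K$,
$$
\dim V\le(k+1)^k(10/K)^a(2d)^k\le\big(d/(C_1k)\big)^k,
$$
so lemma \ref{sublem} applies. Call its polynomial $P_0$.

If a sequence is not coarse, its $p$th smallest entry is at least $p$ for every
$p$. Hence $\prod_i\|x_{l_i}\|\le\rho_1\cdots\rho_k=K^kd^{-k(k+1)/(2a)}$. By
\eqref{moment},
$$
P_0\le(c_1s)^{2k}\ \text{ on }S,\qquad\text{where }s=C'd^{-(k+1)/(2a)}.
$$

Let $T_\sigma=\{\theta\in\Theta\colon P_0(\theta)\le(c_1\sigma)^{2k}\}$, and let
$I\ge0$ be the least integer with $2^Is\ge1$. For $0\le i\le I$ let $U_i$ be a
$2^is$-net of $T_{2^is}$, and put $T=\bigcup_iU_i$. Let $R\ge\rho\ge s$. The
sets $U_i$ with $2^is\le\rho$ all lie in $T_\rho$, and each of the others has at
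most $(10R/\rho)^d$ points in a ball of radius $R$. So a $\rho$-separated subset
of $T$ in such a ball has at most $(I+2)(10R/\rho)^d$ points. As
$I\le C'\log d$ and $d$ is large, $T$ has dimension at most $2d$ above scale
$s$.

For $\theta\in\Theta$ define $\sigma$ by $P_0(\theta)=(c_1\sigma)^{2k}$. Then
$\dist(\theta,T)\le2\max\{s,\sigma\}$: this is trivial if $\sigma>1$, and
otherwise follows from taking the least $i\ge0$ with $2^is\ge\sigma$. Hence
$$
\dist(\theta,T)^2\le P(\theta):=4s^2\big(1+P_0(\theta)/(c_1s)^{2k}\big),
$$
and $P\le8s^2$ on $S$. So $(T,P)$ is a $(2d,3s)$-enclosure of degree $2k$.
Taking $d=\lceil C'b\rceil$ proves (i).

\subsection{Proof of part (ii)}

The constants must now be independent of $a$ and $m$. In this subsection $k$ is
a positive even integer, to be chosen, and $V$ is built from a single net.

\begin{lem}
\label{jetlem}
Let $F\subseteq\HH$ have $N\ge1$ points. There is a nonnegative polynomial $P$
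of degree at most $2k$ such that, for all $\theta\in\HH$,
$$
P(\theta)\le32^k\min\{1,\dist(\theta,F)\}^k(1+\|\theta\|)^{2k},
$$
and for every $\sigma>0$ the set \eqref{sublevel} has dimension at most
$CkN^{2/k}$ above scale $\sigma$.
\end{lem}
\begin{proof}
Let $V$ be spanned by the partial derivatives of order less than $k/2$ of the
map $y\mapsto(1,y)^{\otimes k}$ at the points $Gf$, $f\in F$. Then
$\dim V\le N\binom{d+k/2}{k/2}\le N(9d/k)^{k/2}$, so lemma \ref{sublem} applies
with $d=\lceil9C_1^2kN^{2/k}\rceil$.

By \eqref{moment} we always have $P(\theta)\le4^k(1+\|\theta\|)^{2k}$. If
$\delta=\|\theta-f\|\le1$ for some $f\in F$, expand
$\big((1,Gf)+(0,G(\theta-f))\big)^{\otimes k}$. The terms with fewer than $k/2$
factors of the second kind sum to a Taylor polynomial, which lies in $V$. There
are at most $2^k$ other terms. Since $1\le\|(1,f)\|\le2(1+\|\theta\|)$,
\eqref{moment} gives
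$P(\theta)^{1/2}\le4^k\big(2\delta(1+\|\theta\|)\big)^{k/2}$.
\end{proof}

The factor $(a/(a+m))^2$ comes from applying this lemma in small balls, which we
isolate with the Dirichlet kernel.

\begin{lem}
\label{bumplem}
For each $r>0$ there is a polynomial $\chi_r$ of degree at most $1/r$ such that
$\chi_r(v)\ge1$ for $\|v\|\le r$, and
$|\chi_r(v)|\le8/(1+\|v\|/r)$ for $\|v\|\le1$.
\end{lem}
\begin{proof}
If $r>1$ take $\chi_r=1$. Otherwise let $l$ be the largest odd integer not
exceeding $1/r$, so that $l\ge1/(3r)$. Put
$\chi_r(v)=2\sin(l\varphi)/(l\sin\varphi)$, where $\varphi=\arcsin\|v\|$. This
is a polynomial of degree $(l-1)/2$ in $\|v\|^2$. If $\|v\|\le r$ then
$l\varphi$ is at most a right angle, so
$\sin l\varphi\ge l\varphi/2\ge(l\sin\varphi)/2$. If $\|v\|\le1$ then
$|\chi_r(v)|\le\min\{2,6r/\|v\|\}$, which gives the upper bound.
\end{proof}

The next two lemmas deal with the points near to and far from $S$.

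\begin{lem}
\label{nearlem}
Let $k\ge a$, $0<r\le4$ and $0<\ep<1$. There is a set $T\subseteq\Theta$ of
dimension at most $C_2k\ep^{-12a/k}$ above scale $\ep r$, and a nonnegative
polynomial $P$ of degree at most $14k/r$, such that $P\le\ep^k$ on $S$, and
$P(\theta)\ge1$ whenever $\theta\in\Theta\setminus T$ and
$\dist(\theta,S)\le r/2$. In particular $S\subseteq T$.
\end{lem}
\begin{proof}
Let $E$ be an $r/2$-net of $S$, and let $\eta=c_2\ep^3$ with $c_2$ small. For
$q\in E$ write $y_q=y_q(\theta)=(\theta-q)/r$. Let $F_q$ be an $\eta$-net of the
part of $y_q(S)$ within $1/\eta$ of the origin, so that
$|F_q|\le(10/\eta^2)^a$. Let $P_q$ be the polynomial given by lemma
\ref{jetlem} for $F_q$. Define
\begin{gather*}
T_q=\{\theta\in\Theta\colon\|y_q\|\le1,\ P_q(y_q)\le(c_1\ep)^{2k}\},
\qquad T=\bigcup_qT_q,\\
P(\theta)=(c_1\ep)^{-2k}\sum_q\chi_r(\theta-q)^{6k}P_q(y_q).
\end{gather*}
The degree of $P$ is at most $6k/r+2k\le14k/r$. If $\dist(\theta,S)\le r/2$ then
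$\|y_q\|\le1$ for some $q$. If also $\theta\in\Theta\setminus T$, that $q$
contributes at least $1$ to $P(\theta)$.

For $\theta\in S$ we have
$\min\{1,\dist(y_q,F_q)\}\le\eta(1+\|y_q\|)$, whether or not
$\|y_q\|\le1/\eta$. Therefore
$$
\chi_r(\theta-q)^{6k}P_q(y_q)\le(32\cdot8^6\eta)^k(1+\|y_q\|)^{-3k}.
$$
At most $(40\cdot2^i)^a\le(40\cdot2^i)^k$ points $q$ have
$2^i\le1+\|y_q\|<2^{i+1}$, so $\sum_q(1+\|y_q\|)^{-3k}\le2\cdot40^k$. Hence
$P(\theta)\le\ep^k$ if $c_2$ is small enough.

Each $T_q$ lies within $r$ of $q$, and has dimension at most
$D_0=Ck\ep^{-12a/k}$ above scale $\ep r$. Let $U\subseteq T$ be $\rho$-separated
and lie in a ball of radius $R\ge\rho\ge\ep r$. If $\rho\ge4r$, replacing each
point of $U$ by its $q$ gives a $\rho/2$-separated subset of $S$ in a ball of
radius $2R$, so $|U|\le(40R/\rho)^a$. If $\rho<4r$, at most
$(20(R+r)/r)^a\le(100R/\rho)^a$ of the $T_q$ meet $U$. In both cases
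$|U|\le(10R/\rho)^{D_0+2a}$.
\end{proof}

\begin{lem}
\label{farlem}
If $C_3a/m\le t\le1$, there is a nonnegative polynomial $P_t$ of degree at most
$m$ that is at most $3e^{-c_3mt}$ on $S$ and at least $1$ on
$\Theta_t=\{\theta\in\Theta\colon t<\dist(\theta,S)\le2t\}$.
\end{lem}
\begin{proof}
We may assume $C_2\ge1$. Let $\rho=t/16$ and $h=\lfloor mt/32\rfloor$, and let
$k$ be the largest even integer with $64^{12}C_2k\le h/12$. If $C_3$ is large
and $c_3$ is small, then $k\ge\max\{a,c_3mt\}$. Apply lemma \ref{nearlem} with
$r=4t$ and $\ep=1/64$, obtaining $T$ and $P$. Then $T$ has dimension at most
$h/12$ above scale $\rho$. Let $U$ be a $\rho$-net of $T\cap\Theta_t$ and put
$$
P_t(\theta)=P(\theta)+\sum_{u\in U}\chi_\rho(\theta-u)^{2h}.
$$
Both parts have degree at most $m$. The first is at least $1$ on
$\Theta_t\setminus T$, and the second is at least $1$ on $\Theta_t\cap T$.

If $\theta\in S$, every $u\in U$ is more than $16\rho$ from $\theta$. For
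$i\ge4$, at most $(20\cdot2^i)^{h/12}\le2^{ih/4}$ of them have
$2^i\rho<\|\theta-u\|\le2^{i+1}\rho$, and each of these contributes at most
$(8/2^i)^{2h}\le2^{-ih/2}$. So
$P_t(\theta)\le64^{-k}+2^{1-h}\le3e^{-k}$.
\end{proof}

We can now prove (ii). Enlarge $C_3$ so that $C_3\ge\max\{2,1/c_3\}$, and put
$C_4=28C_3$.

{\em Case 1: $a+b\le m/C_4$.} Let $k$ be the least even integer with
$k\ge C_3(a+b)$. Let $r=14k/m\le1$ and $\ep=e^{-k/a}$, and take $T$ and $P$ from
lemma \ref{nearlem}. Then $T$ has dimension at most $C(a+b)$ above scale
$$
\ep r=\frac{14a}m\cdot\frac ka\,e^{-k/a}\le\frac{14a}m\,e^{-k/(2a)}
\le\frac{14a}m\,e^{-b/a}.
$$
With $t_i=2^{i-1}r$, so that $mt_0=7k$, put
$$
P^*=r^2P+\sum_{i\ge0\colon t_i\le1}4t_i^2P_{t_i}.
$$
This polynomial is nonnegative and has degree at most $m$. For
$\theta\in\Theta\setminus T$ it is at least
$\dist(\theta,S)^2\ge\dist(\theta,T)^2$. On $S$,
$$
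P^*\le(\ep r)^2+12\sum_{i\ge0}t_i^2e^{-c_3mt_i}
\le(\ep r)^2+Cm^{-2}e^{-c_3k}\le C(a/m)^2e^{-b/a}.
$$
Since $a\le m$ and $e^{-b/a}\le(1+b/m)^{-m/a}$, the pair $(T,P^*)$ is the
required enclosure.

{\em Case 2: $a+b>m/C_4$.} Let $k=2\lfloor m/4\rfloor$, so that
$m/4\le k\le m/2$, and put
$$
\eta=10(1+b/m)^{-k/(2a)},\qquad s=12\eta^{1/3}/c_1.
$$
If $\eta\ge1$, a single point of $\Theta$ and the constant polynomial $1$ form a
$(1,s)$-enclosure. Otherwise let $P_0$ be the polynomial of lemma \ref{jetlem}
for an $\eta$-net of $S$. This net has $N\le(10/\eta)^a$ points, so
$N^{2/k}\le1+b/m$. Let $P=P_0/(c_1s)^{2k}$ and
$T=\{\theta\in\Theta\colon P(\theta)\le1\}$. On $S$ we have
$P_0\le(128\eta)^k$, and so $P\le\eta^{k/3}\le\min\{1,s^2\}$. On
$\Theta\setminus T$ we have $P>1\ge\dist(\cdot,T)^2$. Above scale $s$, the set
$T$ has dimension at most $Ck(1+b/m)\le C(a+b)$.

In either event we have a $(C(a+b),s)$-enclosure of degree $m$ with
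$s^2\le C(1+b/m)^{-m/(12a)}$. It remains to check that
$$
(1+b/m)^{-m/(24a)}\le C\Big(\frac a{a+m}\Big)^2.
$$
This is clear if $a\ge m/(2C_4)$. Otherwise $b\ge m/(2C_4)$, and the left side
is at most $e^{-cm/a}$. \qed

\end{document}
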